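# Online Scheduling of Multi-Stage Parallel-Task Jobs with Unknown Durations under Packing and Placement Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster scheduler does not know which jobs will arrive, how long their tasks will run, or what their later stages will need. We study the total weighted delay (flow time) of jobs under these three uncertainties. Each job is an acyclic graph of at most $K$ tasks and depth at most $D$, processed on $M$ machines subject to packing and placement constraints. A task's size and machine-dependent processing rates are revealed when it becomes ready, and its duration only when it finishes. Preemption and migration are allowed.

For every fixed integer $q\ge1$ and $\epsilon>0$, we give a randomized algorithm that is $O(D^{4q+1}\log^{8q+2}(2KM))$-competitive against an oblivious adversary. It uses speed $1+1/q+\epsilon$ when every task occupies a whole machine, and twice this speed under general packing constraints. The ratio is therefore polylogarithmic for a bounded number of stages.

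We also prove two lower bounds, both for chains of tasks. At every fixed speed $s$, deterministic algorithms have ratio $2^{\Omega(D/s)}$, so randomization gives an exponential improvement. At every fixed speed below $1+1/q$, randomized algorithms have ratio $\Omega(D^{q/2})$, so the exponent of $D$ must grow linearly in $q$.

## 1 Introduction

In frameworks such as MapReduce and Spark, a job passes through several stages of parallel tasks. Its user cares about the time from submission until the last stage ends. Shafiee and Ghaderi [1] identified three constraints that govern this time:

- *Packing:* tasks that share a machine must fit in its capacity together.
- *Placement:* a task may use only certain machines, at machine-dependent rates.
- *Synchronization:* a stage lasts until its slowest task ends.

They gave constant-factor approximations for weighted completion time when all jobs are present at the start and all durations are known. Because a scheduler sees only the stages released so far, they treat each stage as a separate job. They measured delay under online arrivals experimentally, and left the analysis of online algorithms open.

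We study the online problem for entire jobs, with hidden durations and hidden future stages. Some extra speed is necessary: without it, unknown durations rule out a bounded ratio even for single-task jobs on one machine [19]. We therefore compare an algorithm on machines of speed $s$ with the offline optimum at speed $1$, following [20].

### 1.1 Related Work

For single-task jobs on unrelated machines, speed $1+\epsilon$ gives a constant ratio for weighted delay, with known durations [3] or unknown durations [2]. Jäger, Lindermayr and Zondervan [4] recently showed that proportional fairness does so at speed $2+\epsilon$. Fox and Korupolu [5] study single-task jobs with packing. Delay guarantees for multi-task jobs are known on identical machines [6, 7] and for two-stage jobs with known durations [8]. Kulkarni and Li [11] give offline delay approximations for the concurrent open shop.

The closest result for synchronized tasks with unknown durations is by Lindermayr, Liu and Megow [9]; see also [10]. It is an $O(\log K)$-competitive algorithm for single-stage jobs under general polytope constraints. Its objective is weighted completion time, which is measured from time zero and gives no competitive bound on delay. For synchronized tasks with placement sets and unknown durations, we know of no earlier polylogarithmic delay guarantee at constant speed, even when $D=1$.

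Chains of unit tasks resemble packets in a network. For rate-limited traffic, a randomized protocol keeps packet delays polynomial [14]. Andrews and Zhang [15] proved superpolynomial delays for a class of deterministic distributed protocols. Our deterministic lower bound is exponential and applies to centralized algorithms, provided that routes are revealed one step at a time. Azar and Epstein [12] give makespan lower bounds for hidden precedence constraints.

We use several known tools: the logarithmic objective of proportional fairness [16], exponential congestion prices [17], filtering and assignment rounding [21, 18], and random starting delays [13].

### 1.2 Main Contributions

- **Randomization Allowed.** Theorem 1 gives a ratio polynomial in $D\log(2KM)$ at every fixed speed above $2$. If each task occupies a whole machine, every fixed speed above $1$ suffices. The algorithm preempts and migrates tasks. Its ratio does not depend on the number of jobs or on the range of weights, rates and durations.

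- **Randomization Not Allowed.** Theorem 2 gives a lower bound of $2^{\Omega(D/s)}$ at every fixed speed $s$. Its instances have $K=D$ and $M\le2^D$, so the ratio in Theorem 1 is polynomial in $D$ on them.

- **Speed Below Two.** Theorem 3 gives a randomized lower bound of $\Omega(D^{q/2})$ at fixed speeds below $1+1/q$. Suppose tasks occupy whole machines, $1<s<2$ is fixed, and $K,M$ are bounded by a sufficiently large polynomial in $D$. Then Theorems 1 and 3 show that the best ratio is $D^{\Theta(1/(s-1))}$.

## 2 Formal Problem Statement

**Cluster and Job Model.** There are $M$ machines, and machine $i$ has capacity $m_i$. An instance has finitely many jobs. Job $j$ has a release time $r_j\ge0$, a weight $w_j>0$, and a nonempty acyclic precedence graph. The graph has at most $K$ tasks, with at most $D\le K$ tasks on any path.

**Task Processing and Placement Constraint.** Task $k$ has work $x_k>0$, a nonempty placement set $\mathcal M_k$, and a rate $\rho_k^i>0$ for each $i\in\mathcal M_k$. At speed $s$, running it on $i$ for time $t$ performs work $st\rho_k^i$. As in [1], the time unit is chosen so that every processing time $x_k/\rho_k^i$ is at least $1$. A task may be preempted and migrated, but uses at most one machine at a time.

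**Packing Constraint.** Task $k$ has size $a_k$, with $a_k^i:=a_k/m_i\in(0,1]$ for $i\in\mathcal M_k$. The values $a_k^i$ of the tasks running on $i$ must sum to at most $1$. Put $\gamma=1$ for the model in which all $a_k^i$ equal $1$, and $\gamma=2$ for the general model.

**Synchronization Constraint.** A task is *ready* once its job is released and its predecessors are finished. Only ready tasks may run. The *delay* $F_j$ is the completion time of the last task of $j$, minus $r_j$. A sequence of $D$ stages is the case in which each task precedes all tasks of the next stage. The jobs of [1] have $D=1$.

**Information.** The algorithm knows $M$, $K$ and $D$. It learns $w_j$ at time $r_j$. It learns of a task, with its job, size, placement set and rates, when the task becomes ready. It learns $x_k$ only when task $k$ finishes.

**Main Objective.** Let $\mathrm{OPT}$ be the minimum of $\sum_jw_jF_j$ over offline schedules at speed $1$. An algorithm is $\Gamma$-competitive if $\mathbb E\sum_jw_jF_j\le\Gamma\cdot\mathrm{OPT}$ on every fixed instance.

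Fix an optimal schedule. Write $F_j^*$ for its delays and $y_k^{*i}$ for the time it runs task $k$ on machine $i$.

## 3 Scheduling When Randomization is Allowed

Our algorithm, $\mathsf{BidPack}$, tries each job at increasing time scales. At each scale, tasks bid for machine time in rounds. Prices limit the total load of a group of jobs, and random delays spread the rounds of different groups over time. A second set of prices keeps small scales from starving large ones.

Fix an integer $q\ge1$ and $\epsilon\le1/100$ with $1/\epsilon$ an integer. The speed is $s=\gamma(1+1/q+28\epsilon)\le5$. For a positive integer $\lambda$, define
$$
R=\frac{2D\lambda}{\epsilon},\qquad n=\frac{4\lambda R}{\epsilon^4},\qquad N=\frac{nR}{\epsilon},\qquad \mu=\frac{10\lambda N}{\epsilon^3},\qquad c=\mu^q .
$$
Take the least $\lambda$ with $e^\lambda\ge KM\mu^{q+1}$. Since $\mu=160D^2\lambda^4/\epsilon^{10}$ and $D\le K$, we have $\lambda=O(\log(2KM))$ for fixed $q,\epsilon$. Put $\eta=KMNe^{-\lambda}$. As $\mu\ge20N/\epsilon$,
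$$
10c\eta/\epsilon\le1/2. \tag{1}
$$

*Level* $\ell=0,1,\dots$ has scale $f=f_\ell=c^\ell$. Every job takes part in level $0$. A job takes part in level $\ell+1$ if level $\ell$ leaves it unfinished, and it keeps the work already done. For the jobs taking part in a level, we use the following terms.

- A *batch* consists of those released in an interval $[uf,(u+1)f)$, for an integer $u\ge0$.
- *Cohort* $u$ consists of the $n$ batches in $[unf,(u+1)nf)$.
- The *stake* of a set of jobs is $f$ times its total weight.
- Job $j$ is *fast* if $F_j^*\le\epsilon f$, and *slow* otherwise. This distinction is used only in the analysis.

### 3.1 Relaxed Convex Program (CP)

A *round* receives some ready tasks of one batch, a bid $b_k>0$ for each task, and a price $\pi_i\ge0$ for each machine. Let $\Delta=2f/\epsilon$. With variables $y_k^i\ge0$ for $i\in\mathcal M_k$, and $z_k=\sum_i\rho_k^iy_k^i$, the round solves
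$$
\begin{aligned}
\max\quad&\sum_kb_k\ln z_k-\sum_i\pi_i\sum_ka_k^iy_k^i &&\textbf{(CP)}\\
\text{s.t.}\quad&\sum_iy_k^i\le\Delta\ \text{ for all }k,\qquad \sum_ka_k^iy_k^i\le\Delta\ \text{ for all }i .
\end{aligned}
$$
An optimum exists and has all $z_k>0$. The program does not involve the hidden values $x_k$.

A *request* asks one machine $i$ to run one task $k$ for a specified *length*, measured at speed $1$. Its *volume* is $a_k^i$ times its length. If the task finishes early, the rest of the request is served idly. Put $V=4f/\epsilon^2$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Let $(z_k)$ come from an optimum of (CP).*

*(a) One can form a single request for each task $k$, offering it work $z_k$, so that all lengths are at most $V$ and the volume $u_i$ requested on each machine satisfies*
$$u_i\le V,\qquad \sum_i\pi_iu_i\le\frac1{1-\epsilon}\sum_kb_k .$$

*(b) Let $U$ be any set of tasks of the round that belong to fast jobs and have $z_k\le x_k$. Then*
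$$\sum_{k\in U}b_k\le\epsilon\sum_kb_k+\sum_{k\in U}\frac{z_k}{x_k}\sum_i\pi_ia_k^iy_k^{*i}.$$

### 3.2 Prices

Prices come from *meters*. A meter has a stake $W>0$, a quota $E$ and a width $H\ge E$. It runs for at most $T=\lambda H/(\epsilon^2E)$ steps. It keeps a value $\phi_i$ for each machine, initially $e^{-\lambda}W$.

In each step it posts the prices $\epsilon\phi_i/H$, observes loads $u_i\in[0,H]$, and updates
$$
\phi_i\leftarrow\phi_i+\frac{\epsilon\phi_i}{H}\bigl(u_i-(1+6\epsilon)E\bigr). \tag{2}
$$
The values remain positive. Appendix A.2 proves the following.

**Lemma 2.** *If the loads observed so far on machine $i$ sum to more than $(1+11\epsilon)TE$, then $\phi_i\ge W$.*

### 3.3 Scheduling Algorithm: BidPack

Empty cohorts, and frames without jobs, are ignored. All ties are broken by fixed rules.

**Step 1: Run a batch.** A batch runs for $R$ rounds. Each round includes all ready, unfinished tasks of its jobs that have not been dropped, and issues the requests of Lemma 1(a). A task of job $j$ bids
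$$
e^{-\lambda}w_jf+\epsilon\cdot(\text{the sum of this task's earlier bids at this level}). \tag{3}
$$
After each round, an unfinished job is *dropped* from the level if its bids at this level total at least $w_jf$.

**Step 2: Run a cohort.** A cohort runs its $n$ batches one after another, for at most $nR$ rounds in total. It has its own meter, with the stake of the cohort, $E=f$ and $H=RV$, so that $T=n$. Each batch is one step, and the observed load is the volume that the batch requests. The cohort and its meter *halt* after any step that leaves some $\phi_i\ge W$.

**Step 3: Place cohorts in time.** Level $\ell$ owns the *lanes* $\ell q,\dots,\ell q+q-1$. Its cohort $u$ belongs to lane $\ell q+(u\bmod q)$. Lane $h$ divides time into *slots* of length $\sigma_h=qn\mu^h$ and *frames* of length $\Theta_h=N\sigma_h$.

The release intervals of exactly $\Theta_h/(qnf)$ cohorts of lane $h$ lie in its frame $v$. These cohorts are run in frame $v+2$. At the start of that frame, each independently picks a uniform starting slot among the first $(1-\epsilon)N$. It then runs one round per slot, issuing its requests at the start of the slot. Since $nR=\epsilon N$, all rounds fit in the frame.

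**Step 4: Protect the slots.** Each slot has a meter whose stake is that of all jobs run in its frame. The slot is divided into $5\lambda/\epsilon^2$ *epochs* of equal length $E$, and $H=5E$. Each epoch is one step. The observed load is the volume served during the epoch for requests of lower lanes.

The price vector of a round is the sum of the prices currently posted by its cohort's meter and by all slot meters running in higher lanes.

**Step 5: Pack the requests.** Each machine lists its pending requests in increasing order of lane. If $\gamma=1$, it serves the first. If $\gamma=2$, it divides its time equally between the longest prefix of the list that fits and the next request, if there is one.

If any request is still pending when its slot ends, its frame is *aborted*. The frame withdraws its requests and starts no further rounds or meters. Each of its running cohort meters completes its current step, using the volume requested so far, and stops.

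When boundaries coincide, we first process all endings, then create new meters, and then compute new rounds.

Two timing facts follow from the definitions.

First, suppose a job uses lane $h$ at one level and lane $h'$ at the next. Its first frame ends $2\Theta_h$ after the end of the lane-$h$ frame containing $r_j$. Its second starts $\Theta_{h'}\ge2\Theta_h$ after the end of the lane-$h'$ frame containing $r_j$. Frames are nested, so the first ends before the second starts. Thus the algorithm is online, and no task has two pending requests.

Second, an epoch of lane $h\ge1$ has length
$$
E=2\Theta_{h-1}/\epsilon. \tag{4}
$$
It is therefore a union of frames of any lower lane. In particular, prices from higher lanes are constant throughout a frame.

### 3.4 Performance Guarantee

**Theorem 1.** *In the model of Section 2, $\mathsf{BidPack}$ at speed $\gamma(1+1/q+28\epsilon)$ has competitive ratio at most $38qnc^2/\epsilon^2$. For fixed $q$ and $\epsilon$, this is*
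$$O\bigl(D^{4q+1}\log^{8q+2}(2KM)\bigr).$$

Rescaling $\epsilon$ gives the form in the abstract. We first identify the ways in which a level can leave a job unfinished, and then bound their total cost. The following packing lemma is proved in Appendix A.3.

**Lemma 3.** *If a request of lane $h$ is pending on machine $i$ at the end of its slot, then during the slot machine $i$ served volume at least $s\sigma_h/\gamma-V$ from lanes $0,\dots,h$.*

Consider the requests that the cohorts of a frame in lane $h$ would issue if the frame were never aborted. The frame *overflows* if these requests put volume more than $(1/q+15\epsilon)\sigma_h$ on some machine in some slot.

**Lemma 4.** *Conditioned on the history before it starts, a frame overflows with probability at most $\eta$. Moreover, if a level leaves job $j$ unfinished, then one of the following holds:*

1. *the bids of $j$ at this level total at least $w_jf$;*
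2. *the meter of its cohort, or a slot meter of its frame, ends with some $\phi_i\ge W$;*
3. *its frame overflows.*

*Proof.* A cohort has not halted before its last step. By Lemma 2, its total requested volume on any machine is at most
$$(1+11\epsilon)nf+RV\le(1+12\epsilon)nf .$$

Condition on the history before the frame. This fixes its jobs, their progress, and the prices from higher lanes. Hence, in the absence of an abort, each cohort's sequence of requests is fixed and does not depend on the starting slots.

Write $\sigma=\sigma_h$, and fix a machine and a slot. The cohorts contribute independent volumes in $[0,V]$. Their total mean is at most
$$
\frac{N\sigma}{qnf}\cdot\frac{(1+12\epsilon)nf}{(1-\epsilon)N}\le\Bigl(\frac1q+14\epsilon\Bigr)\sigma=:m .
$$
The Chernoff bound gives probability at most $\exp(-t^2/(V(2m+t)))$ that the total exceeds $m+t$. Take $t=\epsilon\sigma$. Since $2m+t\le3\sigma$ and $\sigma\ge nf\ge3\lambda V/\epsilon^2$, this probability is at most $e^{-\lambda}$. A union bound over $MN$ pairs proves the first claim.

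Suppose the frame is aborted but does not overflow. By Lemma 3 and $V\le\epsilon\sigma$, some machine served lower-lane volume at least
$$(1+1/q+28\epsilon)\sigma-\epsilon\sigma-(1/q+15\epsilon)\sigma=(1+12\epsilon)\sigma$$
in the last slot. That slot's meter has $TE=\sigma$, so Lemma 2 gives case 2. Case 2 also holds if the cohort halts, and case 1 holds if $j$ is dropped.

Otherwise, all $R$ rounds of the batch are served and $j$ is never dropped. By (3), a task's $t$-th bid is $e^{-\lambda}w_jf(1+\epsilon)^{t-1}$. This is at least $w_jf$ for $t=R/D=2\lambda/\epsilon$. So every task of $j$ finishes within its first $R/D$ rounds. By induction on depth, $j$ finishes within $R$ rounds. ∎

Choose a level $\ell^*$ with $f_{\ell^*}>\max_jr_j$, and let $h^*$ be its last lane. All nonempty frames of levels up to $\ell^*$ end by time $4\Theta_{h^*}$. No nonempty frame of a higher level starts before time $2\Theta_{h^*+1}>4\Theta_{h^*}$. Higher levels therefore have no effect on these frames. Define the following sums over the levels $0,\dots,\ell^*$:

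- $A$ is the sum of $w_jf_\ell$ over all pairs $(j,\ell)$ such that $j$ takes part in level $\ell$.
- $S$ is the part of $A$ for which $j$ is slow at level $\ell$.
- $B$ is the sum of all bids.
- $\Phi$ is the sum of the final values $\phi_i$ over all meters and machines.

If $j$ is slow at level $\ell$, then $f_\ell<F_j^*/\epsilon$. Summing a geometric series gives
$$
S\le2\,\mathrm{OPT}/\epsilon. \tag{5}
$$

**Lemma 5.** *For every outcome of the random choices, $B+\Phi\le\frac9\epsilon(\eta A+S)$.*

*Proof.* For each step of each meter, multiply the quota $E$ by the sum of the $M$ posted prices. Let $Q$ be the total of these products. We bound $B$ in terms of $Q$, and then $Q$ in terms of $B$.

*Bids.* In each round, let $U$ contain the tasks of fast jobs that also take part in the next round of the same batch. Such a task receives work $z_k$ and does not finish. Hence the fractions $z_k/x_k$ of a task sum to at most $1$ over all rounds, at all levels, in which it belongs to $U$.

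Let $B_U$ be the total of these tasks' bids in those rounds. Summing Lemma 1(b) gives
$$
B_U\le\epsilon B+P,\qquad P=\sum_{\text{rounds}}\ \sum_{k\in U}\frac{z_k}{x_k}\sum_i\pi_ia_k^iy_k^{*i}.
$$

Split each price in $P$ among the meter steps that contribute to it. Fix one step, and consider the tasks that belong to $U$ in some round priced by it. We claim that the optimal schedule processes all these tasks within one interval of length $(1+\epsilon)E$.

- For a cohort meter, their jobs are fast and were released in one interval of length $f=E$.
- For a slot meter of lane $h$, let the epoch be $[t,t+E)$. Each such job is run in a lower-lane frame inside the epoch and was released two frames earlier. It is fast at that level, so the optimal schedule processes it within $[t-2\Theta_{h-1},t+E)$. By (4), this interval has length $(1+\epsilon)E$.

The packing constraint now gives $\sum_ka_k^iy_k^{*i}\le(1+\epsilon)E$ for these tasks, on every machine. As the fractions of each task sum to at most $1$, we get $P\le(1+\epsilon)Q$.

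By (3), a task's bids at one level total $e^{-\lambda}w_jf$ plus $1+\epsilon$ times its bids before the last one. Fast jobs therefore bid at most $\eta A+(1+\epsilon)B_U$ in total.

Any job has bid less than $w_jf$ before its last round at a level, and it adds at most $(\eta+\epsilon)w_jf$ in that round. Slow jobs therefore bid at most $2S$ in total. Hence
$$B\le\eta A+2S+\epsilon(1+\epsilon)B+(1+\epsilon)^2Q .$$
We have $(1-\epsilon)(1-\epsilon-\epsilon^2)\ge1-2\epsilon$ and $(1+\epsilon)^2\le(1+5\epsilon)(1-2\epsilon)$. It follows that
$$
\frac{B}{1-\epsilon}\le(1+5\epsilon)Q+2\eta A+4S. \tag{6}
$$

*Meters.* The initial values of all meters total at most $(1+N)Me^{-\lambda}A\le2\eta A$. Every unit of volume observed in a step was requested in a round whose price included that step's price. By Lemma 1(a), the products of posted prices and observed loads total at most $B/(1-\epsilon)$. Summing (2) gives
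$$
\Phi+(1+6\epsilon)Q\le2\eta A+\frac B{1-\epsilon}. \tag{7}
$$

Inequalities (6) and (7) imply $\Phi+\epsilon Q\le4(\eta A+S)$. Using (6) again,
$$B+\Phi\le\frac2\epsilon(\Phi+\epsilon Q)+4(\eta A+S)\le\frac9\epsilon(\eta A+S).\qquad∎$$

*Proof of Theorem 1.* Let $Y$ be the total stake of the overflowing frames of levels up to $\ell^*$. A frame's stake is fixed before its random choices, so Lemma 4 gives $\mathbb EY\le\eta\,\mathbb EA$.

By the same lemma, the values $w_jf_\ell$ of the jobs left unfinished by these levels total at most $B+\Phi+Y$. Passing to the next level multiplies such a value by $c$. Level $0$ contributes $\sum_jw_j\le\mathrm{OPT}$, because $F_j^*\ge1$. Thus
$$A\le\mathrm{OPT}+c(B+\Phi+Y).$$
Lemma 5 and (5) give
$$
\mathbb EA\le\mathrm{OPT}+\frac{10c\eta}{\epsilon}\,\mathbb EA+\frac{18c}{\epsilon^2}\,\mathrm{OPT}.
$$
The variable $A$ is bounded for fixed $\ell^*$, so (1) yields $\mathbb EA\le38c\,\mathrm{OPT}/\epsilon^2$. By monotone convergence, the same bound holds when $A$ includes all levels. In particular, every job finishes almost surely.

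A job that finishes at level $\ell$ has delay at most $3\Theta_{\ell q+q-1}\le qncf_\ell$, since $3N\le\mu$. Therefore $\sum_jw_jF_j\le qncA$, which proves the ratio. Finally, $n=O(D\lambda^2)$ and $c=O(D^{2q}\lambda^{4q})$. ∎

## 4 Scheduling When Randomization is not Allowed

The algorithm uses randomness only for the starting slots. We now show that no constant speed can replace it.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $s\ge1$ and all sufficiently large $D$, every deterministic online algorithm at speed $s$ has ratio at least $2^{D/(Cs)}$. This holds with unit weights and $M\le2^D$, when each job is a chain of $D$ unit tasks and each task occupies one specified machine entirely.*

We use the theorem of Leighton, Maggs and Rao [13] in the following form. There is an absolute constant $C_0\ge1$ such that any $D$ chains of $D$ unit tasks, each chain visiting each machine at most once, can be completed offline in time $C_0D$.

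**Construction.** Let $J$ be the largest multiple of $D$ with
$$
\log_2(16sC_0J)\le\frac{D-1}{8sC_0}. \tag{8}
$$
Release $J$ jobs in groups of $D$, one group every $C_0D$ time units from time $0$. The machines are $0,1,\dots,JD-1$, and every first task is on machine $0$.

The *limit* of machine $a\ge1$ is twice the largest power of two dividing $a$. A machine is *full* once the number of tasks ever assigned to it reaches its limit. Machine $0$ is never full.

When a job finishes a task on machine $u$, the adversary assigns its next task, if any, to the first machine after $u$ that is not full. Simultaneous events are handled in a fixed order. The machines used so far always form an initial segment, so $JD$ machines suffice.

**Lemma 6.** *Machine $b$ receives no task before time $b/s$.*

*Proof.* Consider the first assignment that violates the claim, made to machine $b$ at time $t<b/s$. Let $a<b$ be the largest machine that is not full at this moment.

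Machine $a$ has never been full, so no job has skipped it. Every job sent beyond $a$, including the current one, has therefore completed a task on $a$. Machine $a$ received nothing before time $a/s$, so it has completed fewer than $b-a$ tasks. Hence at most $b-a-1$ jobs have been sent beyond $a$.

If $b=a+1$, this is a contradiction. Otherwise, one of the $b-a-1$ integers $a+1,\dots,b-1$ is divisible by a power of two greater than $(b-a-1)/2$. That machine is full and its limit exceeds $b-a-1$. No job visits it twice, so more than $b-a-1$ jobs have been sent beyond $a$. This is again a contradiction. ∎

*Proof of Theorem 2.* Run the algorithm until time $2C_0J$. Then complete the unrevealed parts of the routes by the same rule, in any order. This gives a fixed instance on which the algorithm behaves in the same way up to that time.

Let $2^y$ be the least power of two that is at least $2sC_0J$. By Lemma 6 and (8), the number of tasks completed outside machine $0$ by time $2C_0J$ is at most
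$$
\sum_{a=1}^{2^y}\operatorname{limit}(a)=2^y(y+2)\le4sC_0J\log_2(16sC_0J)\le\frac{J(D-1)}2 .
$$
So at least $J/2$ jobs are unfinished. They were released before time $C_0J$, and the algorithm pays at least $C_0J^2/2$.

Routes are increasing. By [13], an offline schedule can finish each group before the next arrives, so $\mathrm{OPT}\le C_0DJ$. For large $D$, the ratio is at least $J/(2D)\ge2^{D/(9C_0s)}$, and $M=JD\le2^D$. ∎

## 5 Special Case: Speed Below Two

The exponent in Theorem 1 grows as the speed approaches $1$. This is unavoidable.

**Theorem 3.** *Fix an integer $q\ge1$ and a speed $1\le s<1+1/q$. Every randomized online algorithm at speed $s$ has ratio $\Omega(D^{q/2})$, with a constant depending on $q$ and $s$. This holds with unit weights and $M=O(D^{2+q/2})$, for chains of at most $D$ tasks that each occupy one specified machine entirely. It holds even if the durations of ready tasks are revealed.*

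**Construction.** Put $\theta=s-1$. Choose $\alpha>0$ with $1/\alpha$ an integer and $(4q+2)\alpha\le1-q\theta$. For large $D$, set
$$
L=\Bigl\lfloor\sqrt{\alpha(D-1)/q}\Bigr\rfloor,\quad y_g=DL^g,\quad J=\frac{y_q}{\alpha},\quad z=\frac5\alpha,\quad \delta=\frac1{8Jy_q}.
$$
The shortest tasks will have length $\delta$. Rescaling time restores the normalization of Section 2.

At each time $j=1,\dots,J$, release $z$ jobs whose first tasks have length $D$ and share a machine used by no other task. One of them, chosen uniformly and independently, is *main job* $j$. The others have no further tasks.

Each main job continues with $qL^2/\alpha\le D-1$ unit tasks, called *hops*. The hops form $q$ *blocks*. Each block has $L/\alpha$ *sweeps* of $L$ consecutive hops.

In block $g\in\{1,\dots,q\}$, write $y=y_{g-1}$ and $\tau=y_g=Ly$. Consider hop $u\in\{0,\dots,L-1\}$ of a sweep. Create a new machine for each $t\equiv uy\pmod\tau$ with $0<t<J+\tau$. This machine serves that hop for the main jobs $j\in(t-\tau,t]$. During $[t+2D,\,t+2D+y)$, it also receives a single-task job of length $\delta$ every $\delta$ time units. We call these jobs *blockers*.

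**Lemma 7.** $\mathrm{OPT}\le(z^2+4)DJ$.

*Proof.* Run each main job without waiting. Two main jobs never conflict, since their releases differ by at least $1$ and each hop has its own machines. Main job $j$ ends by time $j+2D$, before blockers reach any machine that it uses.

Run each blocker on arrival, and run the remaining first tasks after the main job's first task. Main jobs cost at most $2DJ$, and the other jobs released with them cost at most $z^2DJ$. A hop has at most $2J/\tau$ machines, and the blockers on each cost $y\le\tau$. All blockers thus cost at most $2DJ$. ∎

For a task of main job $j$, define its *position* as its completion time under the algorithm minus $2D$. Its *lateness* is its position minus $j$. Lateness never decreases along a chain.

Call a run *regular* if each machine has less than one unit of unfinished blocker work at the end of its blocker interval.

**Lemma 8.** *In a regular run, at most $(\theta+4\alpha)J$ main jobs enter block $g$ with lateness greater than $y_{g-1}$ and leave it with lateness at most $y_g$.*

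*Proof.* Let $\mathcal S$ be this set of jobs. Divide the positions into *cells* $(t,t+y]$, with $t$ a multiple of $y$. During the block, the positions of $j\in\mathcal S$ lie in $(j+y,j+\tau]$. So $j$ changes cell at most $L$ times.

Suppose $j\in\mathcal S$ is in the same cell $(t,t+y]$ just before a sweep and at its end. Then $t-\tau<j\le t$. One hop of the sweep has a machine with index $t$, and $j$ uses it. That task becomes ready and finishes within $[t+2D,\,t+2D+y]$.

By regularity, this machine performs less than $\theta y+1\le(\theta+\alpha)y$ units of main-job work in that interval. There are at most $(J+\tau)/y\le(1+\alpha)J/y$ relevant cells. Hence, in each sweep, at most $(\theta+\alpha)(1+\alpha)J\le(\theta+3\alpha)J$ jobs of $\mathcal S$ stay in their cell.

Counting cell changes over the $L/\alpha$ sweeps gives
$$\frac L\alpha\bigl(|\mathcal S|-(\theta+3\alpha)J\bigr)\le LJ,$$
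which proves the lemma. ∎

*Proof of Theorem 3.* Let $X$ count the main jobs whose first task has lateness greater than $y_0=D$.

Fix $j$, the algorithm's random choices, and the identities of the other main jobs. Consider the run in which none of the $z$ jobs released together with $j$ has further tasks. Since $s<2$, at most five of them finish by time $j+3D$. If the main job is not one of these five, the actual run is identical up to that time, and $j$ is counted in $X$. Thus $\mathbb EX\ge(1-\alpha)J$.

In a regular run, Lemma 8 shows that the total delay is at least
$$
y_q\bigl(X-q(\theta+4\alpha)J\bigr). \tag{9}
$$
In any other run, at least $1/(2\delta)$ blockers are pending throughout an interval of length $1/(2s)$. This costs at least $1/(8\delta)=Jy_q$, so (9) is again a lower bound.

By the choice of $\alpha$, the expectation of (9) is at least $\alpha Jy_q$. By Lemma 7, some fixed instance has ratio at least $\alpha L^q/(z^2+4)=\Omega(D^{q/2})$. The number of machines is $O(DJ)=O(D^{2+q/2})$. ∎

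*Remark.* For general precedence graphs, polynomial dependence on $D$ is needed at every fixed speed, by an example in the style of [12]. Take one job with $D$ layers of $D$ unit tasks, with layer $d$ on machine $d$ and each task filling its machine. One uniformly random task of each layer precedes the whole next layer. The optimum is at most $2D$, while every online algorithm needs expected time $\Omega(D^2/s)$.

## 6 Conclusions

With preemption, migration and constant extra speed, the weighted delay of multi-stage jobs can be kept within a factor polynomial in $D\log(2KM)$ of the optimum. This requires no knowledge of arrivals, durations or future stages. Randomization is necessary for polynomial dependence on $D$, and the degree of the polynomial must grow as the speed approaches $1$.

Our results concern the competitive ratio only. We assume that (CP) is solved exactly, and we have not optimized the constants or evaluated the algorithm on traces. The exact exponents remain open. We also do not know whether packing needs the factor $2$ in speed, or whether single-stage jobs admit a deterministic polylogarithmic ratio at constant speed.

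## References

[1] M. Shafiee and J. Ghaderi. Scheduling parallel-task jobs subject to packing and placement constraints. arXiv:2004.00518, 2020.

[2] S. Im, J. Kulkarni, K. Munagala and K. Pruhs. SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. FOCS 2014.

[3] S. Anand, N. Garg and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. SODA 2012.

[4] S. Jäger, A. Lindermayr and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.

[5] K. Fox and M. Korupolu. Weighted flowtime on capacitated machines. SODA 2013.

[6] J. Robert and N. Schabanel. Non-clairvoyant scheduling with precedence constraints. SODA 2008.

[7] K. Agrawal, J. Li, K. Lu and B. Moseley. Scheduling parallel DAG jobs online to minimize average flow time. SODA 2016.

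[8] B. Moseley, A. Dasgupta, R. Kumar and T. Sarlós. On scheduling in map-reduce and flow-shops. SPAA 2011.

[9] A. Lindermayr, Z. Liu and N. Megow. Polytope scheduling with groups: Unified models and optimal guarantees. arXiv:2501.17682, 2025.

[10] A. Gupta, A. Kumar and S. Singla. Bag-of-tasks scheduling on related machines. arXiv:2107.06216, 2021.

[11] J. Kulkarni and S. Li. Flow-time optimization for concurrent open-shop and precedence constrained scheduling models. arXiv:1807.02553, 2018.

[12] Y. Azar and L. Epstein. On-line scheduling with precedence constraints. Discrete Applied Mathematics 119, 2002.

[13] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica 14, 1994.

[14] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. Journal of the ACM 48, 2001.

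[15] M. Andrews and L. Zhang. The effects of temporary sessions on network performance. SIAM Journal on Computing 33, 2004.

[16] S. Im, J. Kulkarni and K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. Journal of the ACM 65, 2018.

[17] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. Journal of the ACM 44, 1997.

[18] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. Mathematical Programming 62, 1993.

[19] R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. Theoretical Computer Science 130, 1994.

[20] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. Journal of the ACM 47, 2000.

[21] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. STOC 1992.

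## Appendix A: Proofs Related to BidPack

### A.1 Proof of Lemma 1

Write $\operatorname{cost}(y)=\sum_i\pi_i\sum_ka_k^iy_k^i$, and let $y$ be optimal for (CP). For every feasible $y'$, with work values $z'_k$, the derivative of the objective from $y$ towards $y'$ is nonpositive. Thus
$$
\sum_kb_k\Bigl(\frac{z_k'}{z_k}-1\Bigr)\le\operatorname{cost}(y')-\operatorname{cost}(y). \tag{10}
$$

(a) Taking $y'=0$ gives $\operatorname{cost}(y)\le\sum_kb_k$. Put $\xi_k^i=\rho_k^iy_k^i/z_k$ and $t_k^i=z_k/\rho_k^i$. Then $\sum_i\xi_k^i=1$ and $\xi_k^it_k^i=y_k^i$.

For each task, the machines with $t_k^i>\Delta/\epsilon$ carry $\xi$-mass at most $\epsilon$. Delete that mass and renormalize. Give the pair $(k,i)$ size $a_k^it_k^i$ and cost $\pi_ia_k^it_k^i$. The resulting fractional assignment has load at most $\Delta/(1-\epsilon)$ on each machine and cost at most $\operatorname{cost}(y)/(1-\epsilon)$.

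The Shmoys–Tardos theorem [18] rounds a fractional assignment to an integral one within its support. The cost does not increase, and each load increases by at most the largest size in the support. Request length $t_k^i$ on the machine assigned to task $k$. Each length is at most $\Delta/\epsilon\le V$, and each load is at most $\Delta/(1-\epsilon)+\Delta/\epsilon\le V$.

(b) Set $y_k'^{\,i}=\frac{z_k}{\epsilon x_k}y_k^{*i}$ for $k\in U$, and $y_k'^{\,i}=0$ otherwise. The optimal schedule runs each task of $U$ for at most $\epsilon f$ time, and runs all of them within an interval of length $(1+\epsilon)f$. Since $z_k\le x_k$, the point $y'$ is feasible for (CP). It has $z_k'=z_k/\epsilon$ on $U$. Substitute it in (10), drop the term $-\operatorname{cost}(y)$, and multiply by $\epsilon$. ∎

### A.2 Proof of Lemma 2

A step multiplies $\phi_i$ by $1+g-d$, where $g=\epsilon u_i/H\in[0,\epsilon]$ and $d=\epsilon(1+6\epsilon)E/H\in[0,2\epsilon]$. We have
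$$\ln(1+g-d)\ge g-d-(g-d)^2\ge(1-\epsilon)g-(1+2\epsilon)d .$$
Summing over at most $T$ steps, $\ln\phi_i$ has increased by at least
$$
\frac{\epsilon TE}{H}\bigl[(1-\epsilon)(1+11\epsilon)-(1+2\epsilon)(1+6\epsilon)\bigr]=\lambda(2-23\epsilon)\ge\lambda .
$$
Its initial value was $e^{-\lambda}W$. ∎

### A.3 Proof of Lemma 3

Let $\gamma=2$. Whenever the request is in the fitting prefix or immediately follows it, it is served at average rate $s/2$. Its length is at most $V$, so this holds for at most $2V/s$ time.

At all other times in the slot, the prefix and the next request both precede it. They belong to lanes at most $h$, and their relative sizes sum to more than $1$. Their volume is therefore served at average rate at least $s/2$. The total is at least $(s/2)(\sigma_h-2V/s)=s\sigma_h/2-V$.

For $\gamma=1$, the same argument applies to the first request in the list, with rate $s$.

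The time sharing needs only finitely many preemptions in any bounded interval. Requests are issued and withdrawn only at integer times. Their completion times under sharing are predictable between integers, because each request is served for its full, known length. Cut time at these events, and give half of each piece to the prefix and half to the next request. ∎
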